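\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Q}{\mathcal Q}
\newcommand{\A}{\mathcal A}

\title{Follow the Leader: A Short Proof that Coalition Structures\\
Can Be Learned in Logarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Coalition Structure Learning (CSL) with multiple-bit observations, a learner
recovers a hidden partition of $n$ agents into coalitions by proposing games and
seeing which agents would deviate from a specified profile. Xu, Feng and Fang
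proved that $\log_2 n+2$ rounds of normal-form games suffice, using $n$ adaptive
binary searches run in a product of two-player games. We give a proof with no
search and no product. In one explicit two-action game, all members of a
coalition report a chosen bit of the coalition's largest index. Playing it once
per bit solves the problem in $\lceil\log_2 n\rceil$ rounds, with all games
fixed in advance. The same viewpoint gives short proofs for congestion games,
graphical games and auctions. For auctions, it removes the dependence on the
size of the largest coalition.
\end{abstract}

\section{Introduction}

Bidders in an auction or drivers on a ridesharing platform may secretly pool
their payoffs and act together. A platform that controls the rules can try to
expose them, since a move that hurts an individual may benefit her group. Xu,
Ling and Fang~\cite{XLF} formalized this task as Coalition Structure Learning
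(CSL). Their learner sees one bit per game, namely whether a specified profile
is an equilibrium, and needs $\Theta(n\log n)$ games for $n$ agents.

Xu, Feng and Fang~\cite{XFF} let the learner see \emph{which} agents would
deviate. Their main theorem says that $\log_2 n+2$ rounds of normal-form games
are then enough, and that this is optimal up to an additive $O(\log\log n)$.
Their proof builds a game that tests one pair of agents and combines many such
tests by a product operation. It spends one round on finding the agents who
have a teammate of smaller index, maintains a shrinking candidate set for each
of them, and finally merges the pairs it has found.

In this paper, we show that these steps can be skipped. Give agent $i$ a stake
of $2^i$ or $-2^i$ in every deviation. The largest stake in a coalition
outweighs all the others together, so the whole coalition does what its
highest-numbered member wants. By choosing the signs, we make each coalition
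spell out the name of that member.

\subsection{Our Results}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Type of Games & Rounds in \cite{XFF} & Rounds here & Section\\ \hline
Normal-Form & $\log_2 n+2$ & $\lceil\log_2 n\rceil$, non-adaptive & \ref{sec:normal}\\ \hline
Congestion & $\log_2 n+2$ & $\lceil\log_2 n\rceil$, non-adaptive & \ref{sec:congestion}\\ \hline
Graphical & $2n/d+2\log_2 d+1$ & $2n/d+\log_2 d+1$ & \ref{sec:graphical}\\ \hline
Auctions & $(1+\log_2 n)(1+c)+1$ & $\lceil\log_2 m\rceil+1$ & \ref{sec:auctions}\\ \hline
\end{tabular}
\caption{Upper bounds. Here $d$ is an even bound on the degree, $c$ is the size
of the largest coalition, and $m\le n$ is the number of coalitions.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} compares our bounds with those of~\cite{XFF}. No proof
below relies on an outside result.

\textbf{Normal-form games.} Our main contribution is the proof of
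Theorem~\ref{thm:normal}, which consists of one game and one inequality. It also
gives more than the original theorem. The queries are non-adaptive, and each
agent has two actions, whereas the first query in~\cite{XFF} gives agent $n$ a
choice of $2^{n-1}$ actions. For completeness, we prove the matching lower bound
as well (Theorem~\ref{thm:lower}).

\textbf{Congestion and graphical games.} Up to additive constants in the
utilities, our game is a congestion game. A local version of it handles
graphical games.

\textbf{Auctions.} A second-price auction can also make all members of a
coalition report the same bit. This gives at most $\log_2 n+2$ rounds for every
coalition structure, so the lower bound is nearly attained with auctions too.

\subsection{Related Work}

The closest work is~\cite{XFF}, which contains the model and the only earlier
proof of the main theorem that we know. Two of its ideas survive here. Its
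normal-form algorithm identifies each coalition by an extreme index, and its
auction algorithm reads the index of a representative one binary digit at a
time. We also reuse its opening auction query and its block decomposition for
graphical games, and we indicate where. What we add is a game in which the
coalition selects its own representative and every member reports the requested
digit.

The ingredients of this game are classical. It is a linear public goods
game~\cite{Ledyard} in which returns may be negative. Signed powers of two are
the standard way to write a decision list as a linear threshold function, as
with the function ODD-MAX-BIT~\cite{Beigel,KS}.

Adaptivity has also been studied for learning partitions from pair or subset
queries~\cite{BMS,CDS}. Those oracles differ from ours, which returns one bit
for every element.

\section{Notations and Preliminaries}

We work in the model of~\cite{XFF}. The agents are $N=\{1,\dots,n\}$ with
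$n\ge2$, and $\Sc^*$ is an unknown partition of $N$ into \emph{coalitions}. We
write $[j]$ for the coalition of agent $j$ and call $\max S$ the \emph{leader}
of a coalition $S$. In each round the learner \emph{queries} a game $\G$
together with a specified pure profile $\Sigma$. The Multiple-bit CSL problem is
to determine $\Sc^*$ from the answers.

\paragraph{Behavior model.} A coalition acts as one player. It chooses the
actions of all its members and maximizes the sum of their utilities.

\paragraph{Multiple-bit observation oracle.} Each coalition $S$ evaluates its
joint actions against $\Sigma_{-S}$. If $\Sigma_S$ is a best response, none of
its members deviates. Otherwise $S$ picks an arbitrary best response, and the
members whose actions differ from $\Sigma$ \emph{deviate}. The learner receives
$\Oc(\G,\Sigma)\in\{0,1\}^n$, whose $j$-th entry is $1$ exactly when agent $j$
deviates.

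\subsection{Lower Bound of the Number of Rounds}

The following is the counting argument of~\cite{XLF,XFF}, with an explicit
family of partitions in place of the asymptotics of the Bell numbers.

\begin{theorem}\label{thm:lower}
Whatever games it uses, an algorithm for Multiple-bit CSL needs at least
$\log_2 n-\log_2\log_2 n-2$ rounds in the worst case.
\end{theorem}

\begin{proof}
Let $k=\lceil n/\log_2 n\rceil\le n$. Placing agents $1,\dots,k$ in different
coalitions and letting every other agent join one of them gives $k^{n-k}$
partitions. An algorithm with $r$ rounds sees at most $2^{nr}$ transcripts, so
$r\ge\log_2k-\frac kn\log_2k$. Now $\log_2k\ge\log_2n-\log_2\log_2n$ and
$\frac kn\log_2k\le(\frac1{\log_2n}+\frac1n)\log_2n\le2$.
\end{proof}

\section{Multiple-bit CSL with Normal-form Games}\label{sec:normal}

We first define a game that asks every coalition whether its leader lies in a
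given set.

\begin{definition}\label{def:leader}
For $X\subseteq N$, let $w_i=2^i$ if $i\in X$ and $w_i=-2^i$ otherwise. In the
\textbf{leader game} $\Q(X)$, each agent $i$ chooses $a_i\in\{0,1\}$ and receives
\[
u_i(a)=w_i\,(a_1+\dots+a_n).
\]
The specified profile is $(0,\dots,0)$.
\end{definition}

\begin{lemma}\label{lem:leader}
Agent $j$ deviates in $\Q(X)$ if and only if $\max[j]\in X$.
\end{lemma}

\begin{proof}
Let $S=[j]$ and $\ell=\max S$. When the agents outside $S$ play $0$, the utility
of $S$ is $\big(\sum_{i\in S}w_i\big)\big(\sum_{i\in S}a_i\big)$. Since
$2^\ell>\sum_{1\le i<\ell}2^i$, the first factor is nonzero and has the sign of
$w_\ell$. So the unique best response of $S$ is all ones if $\ell\in X$, and all
zeros otherwise.
\end{proof}

Algorithm~\ref{alg:normal} asks one such question for each bit of the leader's
name.

\begin{algorithm}[ht]
\KwIn{The number of agents $n$ and the oracle $\Oc$.}
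\KwOut{A partition of $N$.}
Give the agents distinct binary labels of length $L=\lceil\log_2n\rceil$\;
For $b=1,\dots,L$, query $\Q(\{i\mid\text{bit $b$ of the label of $i$ is $1$}\})$\;
\Return{the partition that groups agents whose $L$ observed bits are identical}\;
\caption{Follow the Leader}\label{alg:normal}
\end{algorithm}

For example, take $\Sc^*=\{\{1,4\},\{2,3\}\}$ and the labels $00,01,10,11$. The
two queries have $w=(-2,-4,8,16)$ and $w=(-2,4,-8,16)$. The stakes of $\{1,4\}$
sum to $14$ both times, so both members show $11$, the label of agent $4$. The
stakes of $\{2,3\}$ sum to $4$ and then to $-4$, so both members show $10$, the
label of agent $3$.

\begin{theorem}\label{thm:normal}
Algorithm~\ref{alg:normal} solves Multiple-bit CSL with normal-form games in
$\lceil\log_2n\rceil$ non-adaptive rounds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:leader}, the bits observed for agent $j$ form the label of
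$\max[j]$. Two agents therefore show the same bits exactly when they have the
same leader, that is, when they belong to the same coalition.
\end{proof}

This completes the proof of the main theorem. The rest of the paper concerns
restricted classes of games.

\paragraph{Small payoffs.} The model does not limit the size of payoffs, but
exponential ones are easy to avoid by allowing more actions. Give every agent
the action set $\{0\}\cup X$ and specify $0$ for all. Whenever an agent plays
$k\in X$, she pays $1$, agent $k$ gains $2$, and every agent $i>k$ loses $2$.
These amounts add up over all agents' actions. For her coalition $S$, the move
is worth $1$ if $k=\max S$ and at most $-1$ otherwise. Hence
Lemma~\ref{lem:leader} and Theorem~\ref{thm:normal} also hold for this game,
whose payoffs are integers of absolute value at most $2n+1$.

\section{Multiple-bit CSL with Auctions}\label{sec:auctions}

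We use the auction format of~\cite[Definition 4.1]{XFF}.

\begin{definition}
In a \textbf{second-price auction with personalized reserves}, the learner sets
a value $v_i$ and a reserve $r_i$ for each agent. Bids are nonnegative, and a
uniformly random highest bidder $i$ wins. If her bid exceeds $r_i$, she buys the
item at the larger of $r_i$ and the second-highest bid. Otherwise there is no
sale. The item can be passed on within a coalition, so it is worth
$\max_{i\in S}v_i$ to $S$.
\end{definition}

All our reserves are $0$. Leaders are chosen by the opening query
of~\cite[Lemma 4.2]{XFF}, whose proof we repeat.

\begin{lemma}\label{lem:rep}
If all values are $1$ and all specified bids are $0$, then exactly one member of
each coalition deviates.
\end{lemma}

\begin{proof}
A coalition earns $0$ with no positive bid and $1$ with exactly one. With two or
more it pays a positive price and earns less than $1$.
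\end{proof}

The gadget of~\cite{XFF} rewards a coalition for entering the auction, which
moves only one member. We instead make the coalition want to leave, which moves
them all. Let $\A(X)$ be the auction with value $1$ on $X$, value $0$ elsewhere,
and all specified bids equal to $1$.

\begin{lemma}\label{lem:auction}
Let $S\ne N$ be a coalition. In $\A(X)$, no member of $S$ deviates if $S$ meets
$X$, and all members of $S$ deviate otherwise.
\end{lemma}

\begin{proof}
An outsider bids $1$, so winning costs at least $1$, and $S$ cannot earn more
than $0$. If $S$ meets $X$, the specified bids earn exactly $0$ and are a best
response. Otherwise the item is worthless to $S$. Its expected utility is then
negative if some member bids at least $1$, and is $0$ if all bid less. So in
every best response all members lower their bids.
\end{proof}

\begin{theorem}\label{thm:auction}
Multiple-bit CSL with auctions can be solved in $\lceil\log_2m\rceil+1$ rounds,
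where $m=|\Sc^*|$ need not be known in advance.
\end{theorem}

\begin{proof}
The query of Lemma~\ref{lem:rep} yields a set $T$ containing one agent from each
coalition, so $m=|T|$. If $m=1$, we are done. Otherwise no coalition equals $N$.
Give the agents of $T$ distinct binary labels of length $\lceil\log_2m\rceil$.
For each position $b$, query $\A(X_b)$, where $X_b$ consists of the agents of
$T$ whose bit $b$ is $0$. By Lemma~\ref{lem:auction}, the bits observed for
agent $j$ form the label of the unique agent in $T\cap[j]$. Grouping equal
strings gives $\Sc^*$.
\end{proof}

The specified bids in $\A(X)$ are not truthful, and a winner is obliged to buy.
Both features belong to the model of~\cite{XFF}. We make no claim about the
variant in~\cite{XLF}, where truthful bids are specified and the winner may
decline.

\section{Conclusion and Future Work}

A coalition that maximizes its total payoff can be made to announce its leader,
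and so learning the coalition structure requires no search. Since any distinct
labels work in Algorithm~\ref{alg:normal}, some noise can be handled too: labels
at pairwise Hamming distance at least $2e+1$ tolerate $e$ flipped observations
per agent, at the cost of one round per label bit. We leave open the additive
$O(\log\log n)$ gap between Theorems~\ref{thm:lower} and~\ref{thm:normal}, and
whether $O(\log n)$ auctions suffice when the specified bids must be truthful.

\begin{thebibliography}{9}

\bibitem{XLF}
Yixuan Even Xu, Chun Kai Ling, and Fei Fang.
Learning coalition structures with games.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence},
volume 38, pages 9944--9951, 2024. arXiv:2312.09058.

\bibitem{XFF}
Yixuan Even Xu, Zhe Feng, and Fei Fang.
Deviate or not: Learning coalition structures with multiple-bit observations in games.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence},
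volume 39, 2025. Numbering refers to arXiv:2412.10636.

\bibitem{Ledyard}
John O. Ledyard.
Public goods: A survey of experimental research.
In \emph{The Handbook of Experimental Economics}, chapter 2.
Princeton University Press, 1995.

\bibitem{Beigel}
Richard Beigel.
Perceptrons, PP, and the polynomial hierarchy.
\emph{Computational Complexity}, 4:339--349, 1994.

\bibitem{KS}
Adam R. Klivans and Rocco A. Servedio.
Toward attribute efficient learning of decision lists and parities.
\emph{Journal of Machine Learning Research}, 7:587--602, 2006.

\bibitem{BMS}
Hadley Black, Arya Mazumdar, and Barna Saha.
Learning partitions with optimal query and round complexities.
arXiv:2505.05009, 2025.

\bibitem{CDS}
Deeparnab Chakrabarty, Aditi Dudeja, and David Saulpic.
Randomized algorithms for learning partitions with near optimal query complexity
in constant rounds. arXiv:2608.02176, 2026.

\end{thebibliography}

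\appendix

\section{Multiple-bit CSL with Congestion Games}\label{sec:congestion}

In a \textbf{congestion game}, each strategy is a nonempty set of resources. A
resource $r$ used by $x$ agents costs each of them $c_r(x)$, and an agent's
utility is minus her total cost.

\begin{theorem}
Multiple-bit CSL with congestion games can be solved in $\lceil\log_2n\rceil$
non-adaptive rounds, using nonnegative, nondecreasing, affine costs.
\end{theorem}

\begin{proof}
Adding a constant to an agent's utility changes no best response. By
Theorem~\ref{thm:normal}, it is enough to realize $\Q(X)$ up to such constants.

Each agent has two strategies, named $0$ and $1$. For each ordered pair
$i\ne j$, create a resource $r_{ij}$ with cost $2^ix$. Put it in both strategies
of $i$ and in one strategy of $j$, namely strategy $0$ if $i\in X$ and strategy
$1$ otherwise. Then $i$ pays a constant minus $w_ia_j$ for $r_{ij}$.

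Whenever $j$ uses $r_{ij}$, she pays $2^{i+1}$ for it. Her total payment for the
resources $r_{ij}$, $i\ne j$, is therefore a function $K_j(a_j)$ of her own
strategy. Add to her strategy $t\in\{0,1\}$ a private resource of constant cost
$M-K_j(t)-w_jt$, with $M$ large enough to make all these costs nonnegative. Her
total cost is now a constant minus $w_j(a_1+\dots+a_n)$, as required.
\end{proof}

\section{Multiple-bit CSL with Graphical Games}\label{sec:graphical}

In a \textbf{degree-$d$ graphical game}, the agents are the vertices of a graph
of maximum degree at most $d$, and each utility depends only on the actions of
the agent and her neighbors. Let $d=2s$ be even. Call sets
$C_j\subseteq\{1,\dots,j-1\}$, $j\in N$, \emph{sparse} if each has at most $s$
elements and each agent lies in at most $s$ of them.

\begin{lemma}\label{lem:local}
For sparse sets $(C_j)$ and any $X\subseteq N$, there is a degree-$d$ graphical
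query in which agent $j$ deviates if and only if $[j]\cap C_j$ is nonempty and
its maximum lies in $X$.
\end{lemma}

\begin{proof}
Keep the actions, stakes and specified profile of Definition~\ref{def:leader},
and set $u_i(a)=-a_i+w_i\sum_{j:\,i\in C_j}a_j$. The graph with edges $\{i,j\}$,
$i\in C_j$, has degree at most $2s$. The utility of a coalition $S$ is linear in
its actions, and the coefficient of $a_j$ is $-1+\sum_{i\in S\cap C_j}w_i$. The
sum is $0$ if $S\cap C_j$ is empty. Otherwise it is a nonzero even integer with
the sign of its term of largest index. So the coefficient is positive under the
stated condition and negative otherwise.
\end{proof}

The first stage below is the block decomposition of~\cite[Appendix B]{XFF}. The
second stage replaces the two binary searches used there.

\begin{theorem}
For even $d\ge2$, Multiple-bit CSL with degree-$d$ graphical games can be solved
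in $2n/d+\log_2d+1$ rounds.
\end{theorem}

\begin{proof}
Let $p(j)$ be the largest member of $[j]$ below $j$, if there is one. The
partial map $p$ is injective and determines $\Sc^*$. Cut $N$ into blocks of at
most $s$ consecutive agents, placing $i$ in block
$\beta(i)=\lfloor(i-1)/s\rfloor$.

For $\delta=0,\dots,\lceil n/s\rceil-1$, apply Lemma~\ref{lem:local} with $X=N$
and the sparse sets $C_j=\{i<j\mid\beta(i)=\beta(j)-\delta\}$. If $j$ never
deviates, then $p(j)$ does not exist. Otherwise the least $\delta$ at which $j$
deviates is $\beta(j)-\beta(p(j))$. So we learn the block of each $p(j)$.

Now let $C_j=\{i<j\mid\beta(i)=\beta(p(j))\}$, or $C_j=\varnothing$ if $p(j)$
does not exist. These sets are sparse, because $p$ is injective and so sends at
most $s$ agents into any block. Moreover $\max([j]\cap C_j)=p(j)$ whenever
$p(j)$ exists. Give the agents in each block distinct labels of length
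$\lceil\log_2s\rceil$. For each position, apply Lemma~\ref{lem:local} with $X$
the set of agents whose label has a $1$ there. Agent $j$ shows the label of
$p(j)$, which determines $p(j)$. The number of rounds is
$\lceil n/s\rceil+\lceil\log_2s\rceil\le2n/d+\log_2d+1$.
\end{proof}

\end{document}
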